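# Does each tower converge at its own rate? Minimax recovery of the user embedding in the two-tower model

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-tower model predicts a rating by the inner product of a user embedding and an item embedding in $\mathbb R^p$. Its known convergence rate is set by the larger of the two intrinsic dimensions $d_u$ and $d_i$. We ask how fast one tower can be learned. For $\beta$-Hölder towers with $\beta\le1$, and $n$ ratings logged under an unknown exposure mechanism with overlap, we show that the minimax squared error of the user tower is, up to logarithmic factors,

$$n^{-\frac{2\beta}{2\beta+d_u}}+n^{-\frac{4\beta}{d_u+d_i}}+n^{-\frac{2\beta(p+1)}{2\beta+pd_i}}.$$

The embedding dimension therefore enters the exponent. The user tower converges at its own rate if and only if $d_i\le d_u+2\beta+\min\{2\beta,d_u/p\}$. When $d_u\ge\beta$, fitting an embedding wider than the true one removes the third term, and the resulting rate is again optimal.

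**Keywords:** Exposure bias, Minimax rate, Over-parametrization, Recommender system, Two-tower model

## 1 Introduction

A trained two-tower model supplies both a rating predictor and a representation of users. The representation can be frozen and reused, with a linear head fitted for each new item. The paper *On strong convergence of the two-tower model for recommender system* (Anonymous) bounds the squared error of the predictor by $n^{-2\beta/(2\beta+\max\{d_u,d_i\})}$, up to logarithms. If the item tower were known, the user tower could be learned at its own rate, $n^{-2\beta/(2\beta+d_u)}$. Must complicated items spoil the representation of simple users?

The closest earlier results concern three other models.

- **Additive regression.** A component can attain its own rate under smoothness conditions on the design (van de Geer and Muro, 2015). Without such conditions, Wahl (2014, Corollary 4) gives a sufficient condition that reads $d_i<d_u+2\beta$ in our notation. He also uses the Hilbert–Schmidt norm of the conditional expectation operator to control variance.
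- **Treatment effects.** Gao and Han (2020) obtain minimax rates under rough designs, for smoothness at most one, by keeping only unusually close pairs of observations.
- **One-sided matrix completion.** Cao et al. (2023) recover one factor from two entries per row, at any rank, when sampling is independent of the matrix. They observe that wrong factors can fit the data once dependence is allowed.

This paper determines the rate for the two-tower model and identifies two phenomena. First, an arbitrarily small fixed amount of dependence between users and items can hide an error in the user tower from every group of $p$ ratings of similar items. Groups of $p+1$ ratings are needed, which puts $p$ in the exponent. Second, the directions in which the error can hide form a small subspace that can be learned from the exposure pattern. Appending this subspace to the embedding can improve on every estimator of the true width by a power of $n$.

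Several tools are borrowed. Correlating a random design with a random regression function comes from Robins et al. (2009); see Aronow and Lopatto (2026) for moment matching under rough designs. Our second term reflects the threshold of the bipartite block model, and we use the diagonal deletion of Florescu and Perkins (2016). The constraint that $p+1$ entries place on a $p$-dimensional subspace appears in Pimentel-Alarcón et al. (2015).

Section 2 gives the model, Section 3 states the guarantees, Section 4 evaluates the rates, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations and definitions

For $\beta\le1$, the Hölder ball of radius $A$ consists of functions with $|f|\le A$ and $|f(x)-f(x')|\le A\|x-x'\|_\infty^\beta$. For $\beta>1$ it has its usual meaning. A probability measure $\mu$ is *$d$-regular* if
$$A^{-1}r^d\le\mu(B(z,r))\le Ar^d\qquad\text{for all }z\in\mathrm{Supp}(\mu),\ 0<r\le1.$$
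Its support then has Minkowski dimension $d$. Finite sets of one-hot features have $d=0$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed model parameters. We put
$$\theta_0=\min\Big\{\frac1{2\beta+d_u},\frac2{d_u+d_i}\Big\},\qquad\theta_p=\min\Big\{\theta_0,\frac{p+1}{2\beta+pd_i}\Big\}.$$

## 2 Two-tower model

We observe $n$ independent copies of $(X,Y,K)$, where
$$K=\langle f(X),g(Y)\rangle+\xi,\qquad f:[0,1]^{D_u}\to\mathbb R^p,\quad g:[0,1]^{D_i}\to\mathbb R^p.$$
The user and item features $(X,Y)$ have an unknown law $\mu_{ui}$, with marginals $\mu_u$ and $\mu_i$. Fix $0\le d_u\le D_u$ and $0<d_i\le D_i$. The class $\mathcal P$ consists of the models satisfying four conditions.

- **(A1)** The coordinates of $f$ and $g$ lie in the $\beta$-Hölder ball of radius $A$. Also $|\xi|\le A$ and $\mathbb E[\xi\mid X,Y]=0$.
- **(A2)** $\mu_u$ is $d_u$-regular and $\mu_i$ is $d_i$-regular.
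- **(A3)** $\Gamma^{-1}\le d\mu_{ui}/d(\mu_u\otimes\mu_i)\le\Gamma$.
- **(A4)** The eigenvalues of $\mathbb Eff^\top$ and $\mathbb Egg^\top$ are at least $A^{-1}$.

Conditions (A3) and (A4) identify $f$ up to an invertible matrix. No smoothness of the exposure density in (A3) is assumed.

An *estimator of width $k$* is a data-dependent map $\hat f$ into $\mathbb R^k$. Its loss is the error of its best linear head,
$$\mathcal L(\hat f)=\min_{B\in\mathbb R^{p\times k}}\|f-B\hat f\|_{L^2(\mu_u)}^2.$$
Results for the item tower follow by symmetry.

## 3 Statistical guarantees

### 3.1 Lower bounds

**Theorem 1.** *Let $\beta>0$, $\Gamma>1$, and let $A$ be sufficiently large. There is $c>0$ such that, for all large $n$:*

*(i) every estimator of width $k\le cn^{d_u\theta_0}$ satisfies $\sup_{\mathcal P}P(\mathcal L(\hat f)\ge cn^{-2\beta\theta_0})\ge c$;*

*(ii) every estimator of width $p$ satisfies $\sup_{\mathcal P}P(\mathcal L(\hat f)\ge cn^{-2\beta\theta_p})\ge c$.*

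*Both statements hold even when the noise is independent of $(X,Y)$ and has a known law.*

The restriction on $k$ in (i) is natural. At width of order $n^{d_u\theta_0}$, indicators of a partition of the users attain the stated error without using any ratings.

### 3.2 Strong convergence

Let $\beta\le1$ and write $d=d_i$. The estimator uses $O(\log\log n)$ independent batches, each of Poisson size with mean $n$. A sample of size $n\log n$ supplies them with probability tending to one, so this convention affects only logarithmic factors. Each step uses fresh batches and is analysed conditionally on the success of earlier steps. "With high probability" means with probability $1-O(1/\log n)$, uniformly over $\mathcal P$.

Let $h$ be the smallest power of two that is at least $n^{-\theta_0}$, and let $\ell$ be the largest that is at most $n^{-1/d}$. *Cells of radius $\rho$* are the Voronoi cells of a maximal $\rho$-separated subset of the users, or items, in a batch.

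Let $H$ be the space of functions constant on the $m$ user cells of radius $h$. Its inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$ give each cell weight $1/m$. Let $\iota_x$ be $m$ times the indicator of the cell of $x$, so that $\phi(x)=(\phi,\iota_x)$. The *kernel* of an operator $S$ is $(\iota_x,S\iota_{x'})$, taken blockwise on $H^p$. For a subspace $\mathcal E\subset H^p$, put
$$\Lambda(\mathcal E)=\sup\{\|\phi\|_\infty^2:\phi\in\mathcal E,\ \|\phi\|\le1\}.$$
Any orthonormal basis of $\mathcal E$ satisfies $\sum_j|\phi_j(x)|^2\le p\Lambda(\mathcal E)$. In particular $\dim\mathcal E\le p\Lambda(\mathcal E)$. Let $\bar f\in H^p$ agree with $f$ at the cell centres.

**Lemma 1.** *The following hold with high probability.*

*(a) We have $|f-\bar f|\lesssim h^\beta$ on the support, and each user cell has probability $\asymp1/m$ given $Y$. Moreover,*
$$m\lesssim nh^{2\beta},\qquad m\lesssim n^2h^d.\tag{1}$$

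*(b) One can compute $W^0\in H^p$ such that, after replacing $(f,g)$ by $(Bf,B^{-\top}g)$ with $B$ and $B^{-1}$ bounded,*
$$\bar f\in\mathcal C:=\{W\in H^p:\|W-W^0\|_\infty\le n^{-c},\ \Pi(W-W^0)=0\}.$$
*Here $\Pi$ projects each coordinate onto the span of the coordinates of $W^0$.*

*(c) Given $W\in\mathcal C$, put*
$$u=\bar f-W,\qquad\Delta=\|u\|,\qquad\kappa=\Delta+h^\beta+n^{-\beta/(2\beta+d)}\log n.$$
*One can compute vectors $V_I$ such that $\sup_I|g-V_I|\lesssim\kappa$ for every dyadic item cube $I$ of positive mass and side at most $\ell$.*

It remains to estimate $u$. Fix a dyadic side $r\le\ell$ and put $N_r=n^{p+1}r^{pd}$. Call a cube $I$ of side $r$ *full* if a batch has exactly $p+1$ observations $Z_0,\dots,Z_p$ with item in $I$. For a function $\psi$ of an observation, define
$$T_I\psi=\det\big[\psi(Z_j),\,W(X_j)^\top\big]_{j=0}^p,\qquad\hat Q(\phi,\psi)=\frac1{(p+1)!\,N_r}\sum_{I\text{ full}}T_I\phi\;T_I\psi.$$
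In these expressions, an element $\phi\in H^p$ stands for the scalar function $\langle\phi(X),V_I\rangle$. The determinant annihilates $\langle W,v\rangle$ for every constant vector $v$, and so it nearly eliminates the item tower.

Let $Q=\mathbb E\hat Q$. Define operators $\hat S,S$ on $H^p$ and a vector $b\in H^p$ by
$$(\phi,\hat S\phi')=\hat Q(\phi,\phi')+(\phi,\Pi\phi'),\qquad S=\mathbb E\hat S,\qquad(\phi,b)=Q(\phi,\langle W,g\rangle).$$

**Lemma 2.** *The spectrum of $S$ lies in $[c,C]$. Moreover $S=D+S'$, where $D$ is pointwise multiplication by symmetric matrices with spectra in $[c,C]$, and $S'$ has kernel bounded by $C$.*

The vector $b$ is the bias caused by variation of $g$ within cubes. Its norm can be of order $r^\beta$, but it lies near a small subspace that can be learned.

**Lemma 3.** *We have $\|b\|\lesssim r^\beta$. For any $\epsilon\ge h^\beta$, one can compute a subspace $\mathcal F\subset H^p$ such that, with high probability,*
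$$\Lambda(\mathcal F)\le\frac{r^{2\beta}}{\epsilon^2\log n},\qquad\operatorname{dist}(b,\mathcal F)\lesssim\epsilon\log^4n.$$

**Lemma 4.** *Let $\epsilon\ge h^\beta$. Suppose that $\hat u$ and $\mathcal E$ are known, with*
$$\operatorname{dist}(u-\hat u,\mathcal E)\le\eta,\qquad\dim\mathcal E\lesssim\epsilon^2N_r,\qquad\Lambda(\mathcal E)\le N_r/\log^2n.$$
*One can compute $\hat u'$ and a subspace $\mathcal E'\subset\mathcal E$ such that, with high probability,*
$$\dim\mathcal E'<r^{2\beta}/\epsilon^2,\qquad\operatorname{dist}(u-\hat u',\mathcal E')\lesssim\eta+\kappa\Delta+\epsilon\log^4n.$$
*When $\mathcal E=H^p$ and $r=\ell$, one can also ensure $\Lambda(\mathcal E')\lesssim\ell^{2\beta}/\epsilon^2$.*

Smaller cubes are full less often, but each use of Lemma 4 leaves fewer directions to estimate. Iterating it gives the main upper bound.

**Theorem 2.** *Let $0<\beta\le1$. There is an estimator of width $p$ such that*
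$$\sup_{\mathcal P}P\big(\mathcal L(\hat f)>n^{-2\beta\theta_p}(\log n)^C\big)\to0.$$

Theorems 1 and 2 determine the minimax exponent for every $p$, $d_u$ and $d_i$. Comparing its three terms shows that the user tower attains its own rate, up to logarithms, exactly when
$$d_i\le d_u+2\beta+\min\{2\beta,\ d_u/p\}.$$

Alternatively, one can keep the unresolved directions as extra coordinates of the embedding.

**Theorem 3.** *Let $0<\beta\le\min\{1,d_u\}$. There is an estimator of width at most*
$$p\big(1+n^{2\beta(\theta_0-1/d_i)_+}\big)=o(n^{d_u\theta_0})$$
*such that $\sup_{\mathcal P}P\big(\mathcal L(\hat f)>n^{-2\beta\theta_0}(\log n)^C\big)\to0$.*

This exponent is optimal by Theorem 1(i). Whenever $\theta_p<\theta_0$, the wider embedding improves on every estimator of width $p$ by a power of $n$, although the true model has rank exactly $p$.

## 4 Numerical illustration

Table 1 evaluates the theorems for $\beta=1$ and $d_u=6$. Its first row is the exponent that the known bound for the whole predictor gives for the user tower under (A3) and (A4).

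**Table 1.** The exponent $a$ in the squared error $n^{-a}$. The user tower's own exponent is $0.250$.

| | $d_i=8$ | $d_i=10$ | $d_i=14$ | $d_i=20$ |
|---|---|---|---|---|
| Bound from the whole predictor | 0.200 | 0.167 | 0.125 | 0.091 |
| Minimax, width $p=30$ | 0.250 | 0.205 | 0.147 | 0.103 |
| Minimax, width $p=2$ | 0.250 | 0.250 | 0.200 | 0.143 |
| Minimax, wider embedding, any $p$ | 0.250 | 0.250 | 0.200 | 0.154 |

## 5 Summary

One tower has three minimax regimes. The last depends on the embedding dimension and, when $d_u\ge\beta$, can be removed by over-parametrization. The lower bounds hold for all $\beta>0$, but we prove matching upper bounds only for $\beta\le1$. The estimators use the class parameters, and we do not claim that least squares training of two networks attains these rates.

## References

Anonymous. On strong convergence of the two-tower model for recommender system. OpenReview submission.

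Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*.

Pimentel-Alarcón, D., Boston, N., and Nowak, R. (2015). Deterministic conditions for subspace identifiability from incomplete sampling. *ISIT*.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.

van de Geer, S. and Muro, A. (2015). The additive model with different smoothness for the components. arXiv:1405.6584.

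Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

## Appendix

### A Proof of Theorem 1

**Noise.** Let the noise density $\varphi$ be the square of a symmetric smooth bump on $[-1,1]$. The squared Hellinger distance between $\varphi$ and its shift by $t$ is $O(t^2)$. Taylor's theorem also gives the following fact.

**(M)** Suppose two measures of mass at most one, on a box of side $O(\tau)$ in $\mathbb R^j$ with $j\le p$, have the same moments up to degree $L$. Then their convolutions with $\varphi^{\otimes j}$ differ by $O(\tau^{L+1})$ in $L^1$.

In this section $h$ is a polynomially small mesh, chosen below, and $\tau=h^\beta$. Fix $L$ so that $n\tau^{L+1}\to0$.

**Matching moments.** Let $\psi_j(Z,t)$ be finitely many bounded functions of a random variable $Z$, uniformly Lipschitz in $t\in[-1,1]$. Let $\chi_j(Z)$ be bounded functions such that the matrix $\mathbb E[\chi_i\psi_j(Z,0)]$ is invertible. For small fixed $\delta>0$, there is $\lambda\in\mathrm{span}\{\chi_j\}$ with $\|\lambda\|_\infty=O(\delta)$ and
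$$\mathbb E[(1+\lambda)\psi_j(Z,\delta)]=\mathbb E[(1-\lambda)\psi_j(Z,-\delta)]\quad\text{for all }j.\tag{2}$$
Indeed, (2) is a linear system with matrix $2\mathbb E[\chi_i\psi_j(Z,0)]+O(\delta)$ and right side $O(\delta)$.

**Geometry.** A *block* is a fixed small cube carrying a regular measure of the required dimension $d$, for example a product of Cantor measures. Distinct blocks are separated and have equal mass.

To turn a block into a *grid*, take a maximal $3h$-separated subset of its support. At each of these $\asymp h^{-d}$ points, place an equally weighted $h$-scaled copy of the block, called a cell. The resulting measure is regular uniformly in $h$. Using disjoint smooth bumps, we may assign arbitrary constant values of size $O(\tau)$ to the cells while keeping the Hölder norm bounded.

In both constructions the items form $p$ blocks. The first is a grid of $M\asymp h^{-d_i}$ cells, and $g=e_a$ on block $a\ge2$. Only the first coordinate of $f$ is unknown. Items outside the grid receive users from a fixed reference measure $\nu$, so their observations carry no information. The design density relative to $\nu\otimes\mu_i$ will be $1+O(\delta)$. Thus (A1)–(A4) hold, and it suffices to bound the loss measured in $L^2(\nu)$.

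**Proof of (i).** We may assume $d_u>0$, since otherwise the claim is vacuous for $c<1$. Take $p-1$ user blocks on which $f=e_2,\dots,e_p$, and two copies of a grid. Label the cells of the two copies $(j,\sigma)$, where $j\le m\asymp h^{-d_u}$ and $\sigma=\pm1$.

Draw independent uniform signs $\omega_j$ and independent uniform $z_y\in[-1,1]$. Set
$$f=(1+\sigma\omega_j\delta\tau)e_1\ \text{ on cell }(j,\sigma),\qquad g=(1+\tau z_y)e_1\ \text{ on item cell }y.$$
Let the design density be $1+\sigma\omega_j\lambda(z_y)$ on the product of these cells, and $1$ elsewhere. Only observations in such products are informative. The law of the labels $(j,y)$ does not depend on $(\omega,z)$, and we condition on them.

We claim that, after changing the joint law of $\omega$ and the data by $o(1)$ in total variation and possibly revealing some signs, the $\omega_j$ are independent under the posterior, with variances $v_j$ satisfying $\mathbb E\sum_jv_j\ge m/2$. Take $h=c'n^{-\theta_0}$ with $c'$ small.

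*Case $\theta_0=1/(2\beta+d_u)$.* Set $\lambda=0$ and all $z_y=0$. The posterior factorizes. Let $P_\pm$ be the laws of the data with index $j$ under $\omega_j=\pm1$. Their expected total variation distance is at most $C(n\tau^2/m)^{1/2}\le1/2$. The mean posterior variance is $\int2P_+P_-/(P_++P_-)\ge1-\mathrm{TV}(P_+,P_-)$, which proves the claim.

*Case $\theta_0=2/(d_u+d_i)$.* Apply (2) with $\psi_l(z,t)=(z+t(1+\tau z))^l$ and $\chi_l=z^l$, for $0\le l\le L$. The mean rating is $1+\tau\{z_y+\sigma\omega_j\delta(1+\tau z_y)\}$. By (M), for an observation that is alone in its item cell, flipping $\omega_j$ changes the law of $(\sigma,K)$ by $O(\tau^{L+1})$. Replace all these laws by a fixed one, at total cost $o(1)$.

Call $j$ *hidden* if each of its informative observations is alone in its item cell. The probability that $j$ is not hidden is at most $n^2/(mM)\le1/2$. Reveal the signs that are not hidden. The hidden signs remain independent and uniform, which proves the claim.

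Now write $f_1=f_1^0+\sum_j\omega_j\phi_j$, where the $\phi_j$ are orthogonal with common squared norm $s^2\asymp\tau^2/m$. Let $R$ project onto the orthogonal complement of the span of $\hat f$, and let $\tilde f_1$ be the posterior mean of $f_1$. Then
$$\mathbb E[\|Rf_1\|^2\mid\text{data}]\ge\|R\tilde f_1\|^2+s^2\Big(\sum_jv_j-k\Big),\qquad\|Rf_1\|\le\|R\tilde f_1\|+2s\sqrt m.$$
With probability at least $1/3$ we have $\sum_jv_j\ge m/4$. If $k\le m/8$, the Paley–Zygmund inequality then gives $\|Rf_1\|^2\gtrsim\tau^2$ with probability bounded below. This proves (i).

**Proof of (ii).** Take $p+1$ user blocks, called types $0,\dots,p$. Under the two hypotheses $\pm$, set $f=e_a$ on type $a\ge1$, and $f=\mathbf 1\pm\delta\tau e_1$ on type $0$.

Let $\pi$ be uniform on the $\delta$-neighbourhood of the centre of the probability simplex on the types. Let $\zeta$ be uniform on $[-1,1]^p$ and independent of $\pi$. Under hypothesis $\pm$, each item cell independently draws $(\pi,\zeta)$ from this law tilted by $1\pm\lambda$. On that cell $g=e_1+\tau\zeta$, and user types have distribution $\pi$. The mean rating of type $a$ is a fixed constant plus $\tau\rho_a$, where
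$$\rho_a=\zeta_a\quad(a\ge1),\qquad\rho_0=\sum_{a\ge1}\zeta_a+t(1+\tau\zeta_1),\qquad t=\pm\delta.$$
We choose the neighbourhood first, and then decrease the $\delta$ in $f$ and $t$ as far as (2) requires.

Consider the monomials $\psi_{\alpha,\gamma}=\pi^\alpha\rho^\gamma$ with
$$|\alpha|=p,\qquad1\le|\gamma|\le L,\qquad\operatorname{supp}\gamma\subset\operatorname{supp}\alpha.$$
Put $\chi_{\alpha,\gamma}=\pi^\alpha(\rho^\gamma-\mathbb E\rho^\gamma)$, evaluated at $t=0$. These functions are linearly independent, for two reasons. Homogeneous monomials of degree $p$ are independent on any open subset of the simplex. Also, each $\alpha$ involves at most $p$ types, and any $p$ of the forms $\zeta_1,\dots,\zeta_p,\sum_a\zeta_a$ are independent.

Since $\mathbb E[\chi_{\alpha,\gamma}\mid\pi]=0$, the matrix needed for (2) is the Gram matrix of the $\chi_{\alpha,\gamma}$, which is invertible. We obtain $\lambda$ with $\mathbb E[\lambda\mid\pi]=0$, so $\pi$ has the same law under both hypotheses. Multiplying by powers of $\sum_a\pi_a=1$ extends (2) to $|\alpha|\le p$.

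Condition on the numbers $n_y$ of observations in the item cells. These have the same law under both hypotheses, and given them the cells are independent.

- If $1\le n_y\le p$, apply (M) to each sequence of types. All such cells together contribute $o(1)$ to the total variation distance.
- If $n_y>p$, delete the terms $\tau\rho_a$ from the means. This gives one law common to both hypotheses. By convexity, each hypothesis is within squared Hellinger distance $Cn_y\tau^2$ of it.

The factorial moment of order $p+1$ gives
$$\mathbb E\sum_yn_y\mathbf 1\{n_y>p\}\le\min\{n,\ n^{p+1}M^{-p}\}.$$
Hence the two mixtures are within total variation $1/2$ when $h=c'n^{-\vartheta}$, with $c'$ small and
$$\vartheta=\min\{1/(2\beta),\ (p+1)/(2\beta+pd_i)\}.$$

The values of $f_1^+,f_1^-,f_2,\dots,f_p$ on the types form a bounded square matrix with determinant $\pm2\delta\tau$. Its least singular value is therefore $\gtrsim\tau$, and no $p$-dimensional space lies within $c\tau$ of all these functions. Le Cam's two-point argument gives the lower bound $cn^{-2\beta\vartheta}$.

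If $d_u=0$, then $\vartheta=\theta_p$. If $d_u>0$, combine this bound with (i). ∎

### B Proofs of the lemmas

**Proof of Lemma 1.** (a) At each radius $\rho$ that we use, a ball of radius $\rho/2$ centred in the support has expected count at least $n^c$. By a union bound, the batch is $\rho$-dense in the support with high probability. On the support, each cell then lies between the balls of radii $\rho/3$ and $2\rho$ about its centre. The claims follow from (A1)–(A3), $m\asymp h^{-d_u}$, and the definition of $\theta_0$.

(b) Take item cells of radius $h^{\beta/d}$. By (1), each product of a user cell and an item cell has expected count $\gtrsim h^{-\beta}$. Average the ratings in each product. By Hoeffding's inequality, the item cell with centre $y$ yields an element of $H$ that is uniformly within $n^{-c}$ of $\langle\bar f,g(y)\rangle$.

For independent items, $\mathbb E\det[g(Y_1),\dots,g(Y_p)]^2=p!\det\mathbb Egg^\top\gtrsim1$. So the values of $g$ at some $p$ centres have determinant bounded away from zero. Let $W^0$ consist of the $p$ estimated elements with the largest Gram determinant. By (A4), $W^0=B\bar f+O(n^{-c})$ uniformly, with $B$ and $B^{-1}$ bounded. Changing $B$ by $O(n^{-c})$ ensures $\Pi(B\bar f-W^0)=0$. Finally, decrease $c$.

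(c) Regress $K$ on $W(X)$ in each item cell of radius $\rho=n^{-1/(2\beta+d)}$. By (A3) and (A4), the population Gram matrix has spectrum in $[c,C]$. The population coefficient is within $C(\Delta+h^\beta+\rho^\beta)$ of the value of $g$ at the centre. Each cell holds $\asymp\rho^{-2\beta}$ observations, so the sampling error is $O(\rho^\beta\log n)$ uniformly. Let $V_I$ be the coefficient of the cell containing the centre of $I$, and use $\ell\le\rho$. ∎

**Proof of Lemma 2.** Write $\mathbb E_I$ for expectation given $Y\in I$. The matrix $\Sigma_I=\mathbb E_IWW^\top$ has spectrum in $[c,C]$. At most $Cr^{-d}$ cubes have positive mass, and each has mass at most $Cr^d\lesssim1/n$. Hence
$$w_I:=P(I\text{ full})/N_r\asymp\mu_i(I)\big(\mu_i(I)/r^d\big)^p\lesssim\mu_i(I).$$
Cubes of mass below $c'r^d$ have total mass $O(c')$. Taking $c'$ small and using (A4), we see that $\sum_Iw_IV_IV_I^\top$ has spectrum in $[c,C]$.

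For independent copies $(a_j,a_j')$ of a pair of random vectors in $\mathbb R^{p+1}$, Andréief's identity states that $\mathbb E\det[a_j]\det[a_j']=(p+1)!\det\mathbb E\,aa'^\top$. Taking a Schur complement gives
$$Q(\phi,\psi)=\sum_Iw_I\det\Sigma_I\;\mathbb E_I\Big[\langle\phi,V_I\rangle\big(\psi-\langle W,\Sigma_I^{-1}\mathbb E_I[W\psi]\rangle\big)\Big].\tag{3}$$
In particular,
$$Q(\phi,\xi)=0,\qquad|Q(\phi,\psi)|\lesssim\|\phi\|\max_I(\mathbb E_I\psi^2)^{1/2}.\tag{4}$$

Define $\Pi_W$ as $\Pi$, with $W$ in place of $W^0$. When $\psi=\phi$, the expectation in (3) is the squared distance from $\langle\phi,V_I\rangle$ to the span of $W$. Therefore
$$Q(\phi,\phi)\gtrsim\sum_Iw_I\|\langle\phi-\Pi_W\phi,V_I\rangle\|^2\gtrsim\|\phi-\Pi_W\phi\|^2.$$
Since $\|\Pi_W-\Pi\|=o(1)$, the spectral bounds follow.

The first term of (3) is multiplication by $D(x)=\sum_Iw_I\det\Sigma_I\,\mathbb E_I[\iota_x(X)]\,V_IV_I^\top$. Because $\mathbb E_I\iota_x(X)\asymp1$, the matrix $D(x)$ has the stated bounds and the second term has a bounded kernel. The kernel of $\Pi$ is bounded as well. ∎

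**Proof of Lemma 3.** Put $g_I=\Sigma_I^{-1}\mathbb E_I[WW^\top g]$, so that $|g-g_I|\lesssim r^\beta$ on $I$. By (3), each coordinate $b_a$ satisfies
$$(\phi,b_a)=\mathbb E[\phi(X)\langle W(X),G(Y)\rangle],\qquad\phi\in H,$$
where on each cube $I$ the function $G$ is a bounded scalar multiple of $g-g_I$. Thus $\|b\|\lesssim r^\beta$, and we can take $\mathcal F=\{0\}$ if $r\le h$.

Suppose $r>h$. For dyadic $s\in[h,r]$, define positive semidefinite operators on $H$ by
$$(\phi,\mathcal G_s\phi)=s^{-d}\sum_{J\text{ of side }s}\big|\mathbb E[\phi(X)W(X)\mathbf 1_J(Y)]\big|^2,\qquad\mathcal G=\sum_ss^{2\beta}\mathcal G_s.$$
The kernel of $\mathcal G_s$ is bounded by $Cs^{-d}\sum_J\mu_i(J)^2\lesssim1$. So the kernel of $\mathcal G$ is bounded by $Cr^{2\beta}$.

Freeze $G$ at cube centres and telescope over the scales. Up to an error $O(h^\beta)$, this writes $G$ as a sum over $s$ of functions of size $O(s^\beta)$ that are constant on cubes of side $s$. Cauchy–Schwarz, first over cubes and then over scales, gives
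$$|(\phi,b_a)|\lesssim\sqrt{(\phi,\mathcal G\phi)\log n}+h^\beta\|\phi\|.\tag{5}$$

On a fresh Poisson batch, an unbiased estimator of $\mathcal G_s$ is
$$\hat{\mathcal G}_s=\frac1{n^2s^d}\sum_JU_J,\qquad U_J=\sum_{j\ne j':\,Y_j,Y_{j'}\in J}\langle W(X_j),W(X_{j'})\rangle\,\iota_{X_j}\otimes\iota_{X_{j'}}.$$
The $U_J$ are independent and symmetric. The count $n_J$ in cube $J$ is Poisson with mean $\lesssim ns^d\le1$. Since $\|\iota_x\|^2=m$,
$$\|U_J\|\lesssim mn_J^2,\qquad\mathbb E\|U_J\phi\|^2\lesssim m\|\phi\|^2\,\mathbb E[n_J^2(n_J-1)^2]\lesssim m(ns^d)^2\|\phi\|^2.$$

For independent centred symmetric $m\times m$ matrices $M_J$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_JM_J\Big\|\lesssim\Big\|\sum_J\mathbb EM_J^2\Big\|^{1/2}\sqrt{\log2m}+\big(\mathbb E\max_J\|M_J\|^2\big)^{1/2}\log2m.$$
Here $\mathbb E\max_Jn_J^4\lesssim\log^4n$, and $m\lesssim n^2s^d$ by (1). Consequently
$$s^{2\beta}\,\mathbb E\|\hat{\mathcal G}_s-\mathcal G_s\|\lesssim s^{2\beta}\sqrt{\frac m{n^2s^d}}\,\log^3n\lesssim h^{2\beta}\log^3n.$$
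To check the last step, consider two cases.

- If $d\ge4\beta$, the middle expression is largest at $s=h$, and the second bound in (1) applies.
- If $d<4\beta$, it is largest at $s=\ell$. There $\ell^{2\beta}\sqrt{m/n}\le\sqrt m/n\lesssim h^{2\beta}$ by the first bound in (1).

Sum over $s$ and apply Markov's inequality. With high probability, $\hat{\mathcal G}=\sum_ss^{2\beta}\hat{\mathcal G}_s$ is within $\gamma=\epsilon^2\log^6n$ of $\mathcal G$. Let $\tilde{\mathcal G}$ be nearest to $\hat{\mathcal G}$ in operator norm among positive semidefinite operators with kernel bounded by $Cr^{2\beta}$. Then $\|\tilde{\mathcal G}-\mathcal G\|\le2\gamma$.

Let $\mathcal F_0$ be spanned by the eigenvectors of $\tilde{\mathcal G}$ with eigenvalue above $\gamma$, and put $\mathcal F=\mathcal F_0^p$. The projection onto $\mathcal F_0$ is dominated by $\tilde{\mathcal G}/\gamma$, so $\Lambda(\mathcal F)\lesssim r^{2\beta}/\gamma$. For $\phi\perp\mathcal F_0$ we have $(\phi,\mathcal G\phi)\le3\gamma\|\phi\|^2$, and (5) bounds the distance from $b$ to $\mathcal F$. ∎

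**Proof of Lemma 4.** Let $P$ project onto $\mathcal E$, and write $\Lambda=\Lambda(\mathcal E)$. Restricted to $\mathcal E$, the form $\hat Q$ is a sum of independent positive semidefinite terms of norm $O(\Lambda/N_r)$, and its mean is bounded. The matrix Bernstein inequality gives, with high probability,
$$\|P(\hat S-S)P\|\lesssim\sqrt{\Lambda\log n/N_r}=o(1).\tag{6}$$
By Lemma 2, $\hat S_{\mathcal E}=P\hat S|_{\mathcal E}$ has a bounded inverse.

Define $\hat q$ by $(\phi,\hat q)=\hat Q(\phi,K)$, and set
$$\hat u'=\hat u+\hat S_{\mathcal E}^{-1}P(\hat q-\hat S\hat u),\qquad\mathcal E'=\hat S_{\mathcal E}^{-1}P\mathcal F.$$
Write $u=\hat u+v+e$, with $v\in\mathcal E$ and $\|e\|\le\eta$. Since $\Pi u=0$, we have $\hat q-\hat S\hat u=\hat Sv+z$, where $(\phi,z)=(\phi,\Pi e)+\hat Q(\phi,\psi)$ and
$$\psi=K-\langle u-e,V_I\rangle=\langle W,g\rangle+\langle e,V_I\rangle+\langle u,g-V_I\rangle+\langle f-\bar f,g\rangle+\xi.$$
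It follows that
$$u-\hat u'=e-\hat S_{\mathcal E}^{-1}Pz.\tag{7}$$

By (4), $\|\mathbb Ez-b\|\lesssim\eta+\kappa\Delta+h^\beta$. For the fluctuation, take an orthonormal basis $(\phi_j)$ of $\mathcal E$. Independence across cubes and the bound $|\psi|\lesssim1+|e(X)|$ give
$$\mathbb E\|P(z-\mathbb Ez)\|^2\le\frac1{N_r}\sum_Iw_I\,\mathbb E\Big[\sum_j(T_I\phi_j)^2(T_I\psi)^2\,\Big|\,I\text{ full}\Big]\lesssim\frac{\dim\mathcal E+\Lambda\eta^2}{N_r}.$$
By Chebyshev's inequality, $\|P(z-\mathbb Ez)\|\lesssim\epsilon\log n+\eta$ with high probability. The distance bound now follows from (7) and Lemma 3. The dimension bound follows from $\dim\mathcal E'\le p\Lambda(\mathcal F)$.

Finally, let $\mathcal E=H^p$ and $r=\ell$. Then $\Lambda=m$ and $N_\ell\asymp n$, so (1) and (6) give $\|\hat S-S\|\lesssim h^\beta\log n$. Let $\tilde S=\tilde D+\tilde S'$ be nearest to $\hat S$ in operator norm among operators with the properties in Lemma 2. Then $\|(\tilde S^{-1}-\hat S^{-1})b\|\lesssim\epsilon\log n$, so we may use $\mathcal E'=\tilde S^{-1}\mathcal F$ instead.

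For $\phi\in\mathcal E'$, the identity $\phi=\tilde D^{-1}(\tilde S\phi-\tilde S'\phi)$ gives $\|\phi\|_\infty\lesssim(\Lambda(\mathcal F)^{1/2}+1)\|\phi\|$. Every nonzero subspace has $\Lambda\ge1$, so $\Lambda(\mathcal E')\lesssim\Lambda(\mathcal F)$. ∎

### C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $h_p$ be the smallest power of two that is at least $n^{-\theta_p}$, and put $\epsilon=h_p^\beta\ge h^\beta$. Then $\epsilon^2N_{h_p}\ge1$.

One round improves a given $W\in\mathcal C$ as follows. Compute the $V_I$, and apply Lemma 4 with $\hat u=0$, $\mathcal E=H^p$, $\eta=0$ and $r=\ell$. Its hypotheses hold by (1). If $\ell\le h_p$, the resulting subspace is $\{0\}$.

If $\ell>h_p$, then $\theta_p>1/d$, which forces $d>2\beta$. Write $\ell=2^{j_0}h_p$, and put
$$j_{l+1}=\Big\lfloor\frac{2\beta}{pd}\,j_l\Big\rfloor,\qquad r_l=2^{j_l}h_p.$$
Apply Lemma 4 successively at $r_1,r_2,\dots$. The subspace left after scale $r_l$ has dimension less than
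$$2^{2\beta j_l}\le2^{pd(j_{l+1}+1)}\le2^{pd}\epsilon^2N_{r_{l+1}}.$$
The subspaces are nested, so each also has $\Lambda\lesssim\ell^{2\beta}/\epsilon^2\le\ell^{2\beta}N_{r_{l+1}}$. The hypotheses of Lemma 4 therefore persist. After $O(\log\log n)$ steps we reach $j_l=0$, and the subspace is $\{0\}$.

Each step multiplies the error bound by at most a constant. In both cases the round ends with
$$\|u-\hat u\|\le(\log n)^C(\kappa\Delta+\epsilon).$$
Replace $W$ by the projection of $W+\hat u$ onto the convex set $\mathcal C$. Projection does not increase the distance to $\bar f$. Since $\kappa\le n^{-c}$ throughout $\mathcal C$, a bounded number of rounds starting from $W^0$ gives $\Delta\le\epsilon(\log n)^C$.

The total failure probability is $O(\log\log n/\log n)$. The output $\hat f=W$ has $\mathcal L(\hat f)\lesssim\Delta^2+h^{2\beta}$. ∎

**Proof of Theorem 3.** If $\theta_p=\theta_0$, use Theorem 2. Otherwise $d>2\beta$ and $\theta_0>\theta_p>1/d$. The output $W$ of Theorem 2 then has $\Delta\le n^{-\beta/d}$ and $\kappa\lesssim n^{-\beta/(2\beta+d)}\log n$. Since $d_u\ge\beta$,
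$$\frac1d+\frac1{2\beta+d}\ge\frac2{\beta+d}\ge\frac2{d_u+d}\ge\theta_0.$$
Hence $\kappa\Delta\lesssim h^\beta\log n$.

Apply Lemma 4 once more, with $\epsilon=h^\beta$, $\hat u=0$, $\mathcal E=H^p$ and $r=\ell$. Output all coordinates of $W+\hat u'$, together with all coordinates of a basis of $\mathcal E'$. The loss is $O(h^{2\beta}\log^8n)$, and the width is at most $p+p(\ell/h)^{2\beta}$, which gives the stated bound.

Finally, $\theta_0<2/d$ implies $2\beta(\theta_0-1/d)_+<\beta\theta_0\le d_u\theta_0$. The width is therefore $o(n^{d_u\theta_0})$. ∎
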